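# The Round Complexity of High-Dimensional Transfer Learning under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

When source samples cannot be pooled, a target task must learn from them through a few rounds of short messages. We determine how many rounds this takes in sparse linear regression, over all interactive protocols, and show that the answer depends on the kind of covariate shift. Consider $K$ sources of size $n$, dimension $p$ and sparsity $s$. If every covariance matrix has bounded spectrum, then $R$ rounds add $(\Theta(1)\,s\log p/(Rn))^{R+1}$ to the centralized minimax error, simultaneously for all $R$. This decay is faster than geometric, and at $n\asymp s\log p$ the round complexity is $\Theta(\log K/\log\log K)$. If only the pooled covariance is controlled, the centralized rate is unchanged, but $\Theta(\log K)$ rounds are needed, even at sample sizes where one round would suffice without shift. The lower bounds hold in a polynomial range of $p$ and $K$. They rest on a cavity argument whose errors add, rather than multiply, across rounds.

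---

A study with few observations can often be improved by larger studies of related populations. For high-dimensional regression this is well understood when all samples are stored together (Li et al., 2022). The TransFusion method of He et al. (2024) attains the optimal rate even when the sources differ from the target both in their coefficients (*model shift*) and in their covariate distributions (*covariate shift*).

In practice, sources often release only summaries, and each new request is costly. The distributed version of TransFusion needs one message per source, provided that $n\gg Ks^2\log p$ and every covariance matrix has bounded spectrum. Outside this regime, known methods iterate, typically about $\log K$ times. This raises a first question:

*How many rounds does it take to transfer as accurately as with pooled data?*

Communication may also expose a cost of heterogeneity that pooling hides. This raises a second question:

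*When covariate shift leaves the centralized rate unchanged, can it still cost rounds?*

We answer both in the parameter ranges stated below. Our contributions are:

- **Optimal Error for Every Number of Rounds.** Under the design assumption of He et al. (2024), we give matching upper and lower bounds on the error of $R$-round transfer, with constants independent of $R$. The optimal protocol converges faster than geometrically, and each source speaks only once.

- **The Price of Covariate Shift.** If the covariances are controlled only on sparse vectors, covariate shift forces interaction that larger source samples cannot replace. A small shift of size $\Delta$ costs $\Theta(1+\log K/\log(1/\Delta))$ rounds. An unrestricted shift costs $\Theta(\log K)$ rounds, so thresholded gradient descent is then optimal.

- **A Lower Bound for Arbitrary Protocols.** We allow arbitrary messages, unlimited computation, reuse of data and a growing number of rounds.

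**Related Works:** Earlier results fall into three groups.

**Transfer Learning** for sparse regression was developed by Bastani (2021), Li et al. (2022) and He et al. (2024), among others. Maleki et al. (2026) list multi-source transfer under communication constraints among the open directions of the field.

**Distributed Sparse Regression** can be done in one round by averaging debiased Lasso estimators when $n\gtrsim Ks^2\log p$ (Lee et al., 2017). Wang et al. (2017) and Jordan et al. (2019) iterate a surrogate loss for identically distributed machines. The former obtain the excess error $(s\log p/n)(Cs^2\log p/n)^R$.

**Communication Lower Bounds** mostly concern the number of bits (Braverman et al., 2016). Acharya et al. (2022) separate interactive from noninteractive sparse mean estimation. Arjevani and Shamir (2015) prove multi-round lower bounds for distributed optimization, for algorithms with a prescribed update structure. We know of no published tight round bound for arbitrary protocols in the present model.

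Our hard instance combines the tridiagonal chains used by Arjevani and Shamir with hidden locations, as in pointer chasing (Nisan and Wigderson, 1993). Hiding coefficients behind an unknown covariance goes back at least to Cai and Guo (2017). The analysis borrows the cavity and replica devices of spin glass theory (Talagrand, 2011).

**Notation:** We write $\|\cdot\|$ for the Euclidean and operator norms. For a vector, $\|x\|_{(t)}$ is the norm of its $t$ largest entries in absolute value. For a matrix, $\|B\|_{[t]}$ is the maximum of $u^\top Bw$ over $t$-sparse unit vectors $u,w$. A *restriction* of a vector is obtained by setting some entries to zero. Constants $c,C,c_0,C_0,\dots$ depend only on the fixed quantities $c_\Sigma,\varepsilon,A$ below, and never on $R$.

## 1 Preliminaries

Node $0$ is the target and nodes $1,\dots,K$ are the sources, with $K\ge2$. They hold independent samples
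$$y^{(k)}=X^{(k)}\beta^{(k)}+\epsilon^{(k)},\qquad k=0,\dots,K.$$
Each source has $n$ observations, the target has $n_T\le n$, and $N=Kn+n_T$.

**Model Shift.** We assume $\|\beta^{(0)}\|_0\le s$, $\|\beta^{(0)}\|\le1$ and $\|\beta^{(k)}-\beta^{(0)}\|_1\le h$ for all $k$. The centralized benchmark is
$$\frac{s\log p}{N}+\psi,\qquad \psi:=h^2\wedge h\sqrt{\log p/n_T}.$$

**Covariate Shift.** In Section 2 we work under the conditions of He et al. (2024). The design distributions are unknown and may all differ.

**Assumption 1 (Bounded spectrum).** The rows of $X^{(k)}$ are i.i.d. and centered, with sub-Gaussian norm at most $c_\Sigma$. Their covariance $\Sigma^{(k)}$ has eigenvalues in $[1/c_\Sigma,c_\Sigma]$. Here $c_\Sigma\ge2$ is fixed.

**Assumption 2 (Gaussian errors).** The entries of $\epsilon^{(k)}$ are i.i.d. centered Gaussian with variance at most one, independent of the designs.

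**Definition 1 (Protocol).** In each of $R\ge1$ rounds, the target broadcasts a message of any length, and each source then replies with at most $bp$ bits. Messages may depend arbitrarily on the sender's data, all earlier messages and random coins. Finally the target outputs $\hat\beta$.

Let $\mathcal E_R$ be the infimum of all $x$ such that some protocol achieves $\|\hat\beta-\beta^{(0)}\|^2\le x$ with probability at least $3/4$ on every model in the class. The *round complexity* $R^*$ is the least $R$ with $\mathcal E_R\le C_*(s\log p/N+\psi)$, for a sufficiently large fixed constant $C_*$.

## 2 Transfer Learning in $R$ Rounds

Put $\lambda=\sqrt{\log p/n}$. The protocol uses at most $\lfloor\log_2K\rfloor$ rounds and ignores any others, so we describe it for $R\le\log_2K$.

### 2.1 Step 1: Staged Pre-Training

Form disjoint batches of $K_r=\lfloor 2^{r-R-1}K\rfloor$ sources, $r=1,\dots,R$. Batch $r$ speaks in round $r$.

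Each source starts from a candidate support $\mathcal C$ of size $s$. In round 1, it takes the $s$ largest coordinates of a Lasso fit with penalty $C\lambda$ on the first half of its sample. In later rounds, the target supplies $\mathcal C$.

Let $(X,y)$ be the second half of the sample. Using only $X$ and $\mathcal C$, the source finds a matrix $M$ such that $E=MX-I$ satisfies
$$Ee_j=0\ \ (j\in\mathcal C),\qquad \|E\|_{[t]}\le C_1\lambda\sqrt t\ \ (s/R\le t\le s),\qquad \max_j\|M^\top e_j\|\le \frac{C_1}{\sqrt n}.\tag{1}$$
Let $Q$ be the projection onto the orthogonal complement of the columns of $X_{\mathcal C}$. The source computes
$$\hat d\in\operatorname*{argmin}_{\|d\|_1\le3h}\|Q(y-Xd)\|,\qquad \tilde\beta=\hat d+M(y-X\hat d).\tag{2}$$
It sends $\tilde\beta$, clipped to $[-N,N]$ and rounded to multiples of $1/N$. If (1) is infeasible, it sends zero. The target averages the batch into a vector $z_r$ and broadcasts the set $\mathcal C_r$ of its $s$ largest coordinates in absolute value.

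Problem (1) strengthens the debiasing program of Javanmard and Montanari (2014). Correcting exactly on the current support is in the spirit of hard thresholding pursuit (Foucart, 2011).

### 2.2 Step 2: Local Fine-Tuning

Let $\hat w$ be the restriction of $z_R$ to $\mathcal C_R$. The target outputs $\hat\beta=\hat w+\hat d$, where $\hat d$ minimizes $\|y^{(0)}-X^{(0)}(\hat w+d)\|$ over $\|d\|_1\le3h$.

**Theorem 1.** *Under Assumptions 1 and 2, suppose $K\le p$, $n\ge C_0s\log p$, $n_T\ge C_0\log p$, $h\sqrt{\log p/n_T}\le1$ and $b\ge C_0\log N$. For every $R\ge1$, with probability at least $1-C/p$,*
$$\|\hat\beta-\beta^{(0)}\|^2\lesssim\frac{s\log p}{N}+\psi+\Big(\frac{C\,s\log p}{Rn}\Big)^{R+1}.$$

The first two terms are the centralized benchmark, and the third is the cost of limited interaction. One round suffices when $n\gtrsim Ks\log p$. The next theorem shows that no protocol improves any of the three terms.

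**Theorem 2.** *Fix $\varepsilon\in(0,1)$ and $A\ge4$. In addition to the conditions of Theorem 1, let $n$ be large, $n^4\le p\le n^A$, $K^4b\le n^{1-\varepsilon}$ and $h\le s\sqrt{\log p/n_T}$. For every $R\ge1$,*
$$\mathcal E_R\gtrsim\frac{s\log p}{N}+\psi+\Big(\frac{c\,s\log p}{Rn}\Big)^{R+1}.$$

**Corollary 1.** *Under the conditions of Theorem 2, let $q=n/(s\log p)$ and $K_h=3\vee\big(K\wedge\frac{1}{q\psi}\big)$. Then*
$$R^*\asymp1+\frac{\log K_h}{\log q+\log\log K_h}.$$

Here $K_h$ is the number of sources that remain useful under model shift. For $h=0$ and $n\asymp s\log p$, the complexity is $\Theta(\log K/\log\log K)$. The formula is the same for every admissible $b$, so even polynomially longer messages do not change its order.

**Remark 1 (Scope).** The protocol uses the values of $s$ and $h$. Problem (1) has exponentially many constraints, and we do not claim a polynomial running time. We also do not claim that the exponents $4$ in Theorem 2 are optimal. Some bound on $b$ is necessary, since long enough messages can carry the raw data.

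### 2.3 Understanding the Rate

A source cannot locate a correlation of squared strength $cm\log p/n$ between two unknown groups of $m$ covariates. Such a correlation can cancel the association between the second group and the response. The second group then stays invisible until the first has been found.

Chaining $R+1$ groups hides the last one for $R$ rounds. The groups share $s$ coordinates, so the product of their squared link strengths is largest when $m\asymp s/R$. This explains both the power $R+1$ and the factor $1/R$.

The instance has no shift at all. Under Assumption 1, covariate shift therefore costs neither accuracy nor rounds.

## 3 The Price of Covariate Shift

Centralized estimation needs much less than Assumption 1. It is enough that the pooled covariance be well behaved on sparse vectors. To isolate covariate shift, take $h=0$ and $n_T=n$.

**Definition 2 (Shift of size $\Delta$).** The class $\mathcal M(\Delta)$ consists of the models with Assumption 2 and centered Gaussian designs such that $\bar\Sigma=\frac1{K+1}\sum_{k=0}^K\Sigma^{(k)}$ satisfies
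$$\|\bar\Sigma-I\|_{[2s]}\le\tfrac18,\qquad\max_k\|\Sigma^{(k)}-\bar\Sigma\|_{[2s]}\le\Delta .$$

**Theorem 3.** *Fix $\varepsilon\in(0,1)$ and $A\ge9$. Let $s$ be large, $s^9\le p\le s^A$, $K^4b\le s^{1-\varepsilon}$, $b\ge C_0\log N$ and $n\ge C_0s\log p$.*

*(a) Over $\mathcal M(\infty)$, for every $R\ge1$,*
$$\frac{s\log p}N+c^R\,\frac{s\log p}{n}\lesssim\mathcal E_R\lesssim\frac{s\log p}N+4^{-R}.$$
*Hence $R^*\gtrsim\log K$, and $R^*\asymp\log K$ whenever $n\le K^As\log p$.*

*(b) Over $\mathcal M(\Delta)$ with $\Delta\le c_0$, for every $R\ge1$,*
$$\mathcal E_R\lesssim\frac{s\log p}N+\frac{s\log p}n\Big(C\Delta^2+\frac{Cs\log p}{n}\Big)^R.$$
*If also $\Delta^2\ge s^{-1}\vee(C_0s\log p/n)$, then*
$$\mathcal E_R\gtrsim\frac{s\log p}N+\frac{s\log p}n\Big(\frac{c\Delta^2}{R}\Big)^R .$$
*If moreover $\Delta\le1/\log K$, these give $R^*\asymp1+\log K/\log(1/\Delta)$.*

Consider $n\asymp Ks\log p$. One round suffices without shift, and also under any shift allowed by Assumption 1. Under unrestricted shift the centralized rate is the same, but $\Theta(\log K)$ rounds are needed.

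With a shift of constant size, any fixed number of rounds leaves an error of order $s\log p/n$. This is the rate of a single node, so a one-shot method gains at most a constant factor from the sources.

**Remark 2 (The hard covariances).** The covariances in the lower bound are singular, although in (b) each is nearly an isometry on sparse vectors. By Theorem 1, some departure from bounded spectrum is unavoidable. The bounds in (b) match for fixed $R$. For constant $\Delta$ they leave a factor $\log\log K$ in $R^*$ undetermined.

## 4 Conclusion

We have determined the round complexity of sparse transfer learning under bounded-spectrum, small and unrestricted covariate shifts, in a polynomial range of parameters. Robustness of the centralized rate to covariate shift does not imply robustness of the communication cost. Extending the lower bound to more sources, and finding the best rate attainable in polynomial time, are not addressed here.

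## A Proof of Theorems

We use three standard facts about a sample of size $n'$ satisfying Assumptions 1 and 2.

- **(F1)** On a fixed subspace of dimension $d$, the sample covariance deviates from its mean by at most $C\sqrt{(d+x)/n'}$ in operator norm. This holds with probability $1-2e^{-x}$ when $d+x\le n'$ (Wainwright, 2019, Chapter 6).
- **(F2)** With probability $1-Ce^{-cn'}$, we have $\|Xu\|^2/n'\ge c\|u\|^2-C\|u\|_1^2\log p/n'$ for all $u$ (Loh and Wainwright, 2012; He et al., 2024, Lemma 1).
- **(F3)** Suppose $n'\asymp n\ge C_0s\log p$ and the coefficient is within $\ell_1$-distance $h$ of an $s$-sparse vector. With probability $1-Cp^{-2}$, the Lasso has squared error at most $C(s\lambda^2+h\lambda+h^2\lambda^2)$ (Wainwright, 2019, Theorem 7.19, with (F2) as the design condition).

### A.1 Proof of Theorem 1

Write $\beta=\beta^{(0)}$ and $t(x)=\|x\|_1^2/\|x\|^2$, with $t(0)=0$. The following lemmas are proved in Appendix B.

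**Lemma 1.** *For a fixed $\mathcal C$ of size $s$, problem (1) is feasible with probability $1-Cp^{-2}$.*

**Lemma 2.** *Fix $\mathcal C$. Consider a sample of size $n'\ge C(|\mathcal C|+1)\log p$ with $h\sqrt{\log p/n'}\le2$. Let its coefficient be $f+a+d$, where $f$ is supported on $\mathcal C$ and $\|d\|_1\le3h$. With probability $1-Cp^{-2}$, the vector $\hat d$ in (2) satisfies*
$$\|(\hat d-d)_{\mathcal C^c}\|^2\lesssim\|a\|^2+h^2\wedge h\sqrt{\log p/n'}.$$

**Lemma 3.** *Let $z=\beta+x+d$ with $\|d\|_1\le h$, and let $\mathcal C$ index the $s$ largest entries of $|z|$. Then $\beta_{\mathcal C^c}=\mu+d'$, where $\|d'\|_1\le2h$ and $\mu$ is a restriction of $\beta$. Moreover, $\|\mu\|^2\le4\langle u,x\rangle$ for some signed permutation $u$ of $\mu$.*

**Lemma 4.** *If $\mu_1,\mu_2,\dots,\mu_J$ are nonzero restrictions of $\beta$ with $\|\mu_{r+1}\|\le\|\mu_r\|/2$, then $J\le\sum_rt(\mu_r)\le4s$.*

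We work on the intersection of the $O(K)$ good events used below. It suffices to treat $R\le\log_2K$, because at $R=\lfloor\log_2K\rfloor$ the third term is already $O(s\log p/N)$. Our conditions give $h\lambda\le\sqrt\psi$ and $h\lambda\le\lambda^2+\psi$.

*One source.* Suppose the candidate set satisfies $\beta_{\mathcal C^c}=\mu+d'$ as in Lemma 3. This decomposition is independent of the second half of the source's sample. Apply Lemma 2 with $a=\mu$ and $d=d'+\beta^{(k)}-\beta$. Since $E$ vanishes on $\mathcal C$,
$$\tilde\beta-\beta^{(k)}=E(\mu+w)+M\epsilon,\qquad\|w\|_1\le6h,\quad\|w\|\lesssim\|\mu\|+\sqrt\psi,$$
where $w=(d-\hat d)_{\mathcal C^c}$.

Cutting sorted coordinates into blocks of size $t$ writes any $x$ as a sum of $t$-sparse vectors whose norms total at most $\|x\|+\|x\|_1/\sqrt t$. Hence (1) gives
$$|u^\top E(\mu+w)|\lesssim\|u\|\big(\lambda\sqrt t\,\|\mu\|+\sqrt\psi\big)\tag{3}$$
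for every integer $t$ with $\max\{s/R,t(u),t(\mu)\}\le t\le s$.

*One round.* Write $z_r=\beta+x_r+d_r$, where $d_r$ is the average contrast in batch $r$. Let $\mu_r$ be given by Lemma 3, and put $e_r=\|\mu_r\|$. By (F3) and Lemma 3, the local candidate sets in round 1 all have $\|\mu\|\le e_0:=C(\lambda\sqrt s+\sqrt\psi)$.

The averaged noise is conditionally Gaussian, with sup norm $O(\sqrt{\log p/(nK_r)})$. Clipping is inactive and rounding is negligible. Put $\eta_r=C2^{(R-r)/2}(\sqrt{s\log p/N}+\sqrt\psi)$. Then (3) and Lemma 3 give
$$e_r\le C_2\lambda\sqrt{t}\,e_{r-1}+\eta_r,\qquad\|x_r\|_{(s)}\le C_2\lambda\sqrt s\,e_{r-1}+\eta_r.\tag{4}$$
The first bound holds with $t=t_r$, where $t_1=s$ and $t_r=\lceil\max\{s/R,t(\mu_{r-1}),t(\mu_r)\}\rceil\le s$ for $r\ge2$. Choose $C_0$ so that $C_2\lambda\sqrt s\le1/4$.

*All rounds.* If $e_r\le2\eta_r$ for some $1\le r\le R-1$, then (4) preserves this inequality up to $r=R-1$.

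Otherwise, $e_r\le2C_2\lambda\sqrt{t_r}\,e_{r-1}\le e_{r-1}/2$ for all $1\le r\le R-1$. Lemma 4 then gives $\sum_{r<R}t_r\le14s$. By the inequality of arithmetic and geometric means,
$$e_{R-1}^2\le e_0^2\,(Cs\lambda^2/R)^{R-1}.$$
In either case, (4) and $R^2\le4^R$ yield
$$\|x_R\|_{(s)}^2\lesssim s\log p/N+\psi+(Cs\lambda^2/R)^{R+1}.$$

Finally, Lemma 3 gives $\beta-\hat w=a+d$ with $\|a\|\le5\|x_R\|_{(s)}$ and $\|d\|_1\le3h$. Lemma 2, applied to the target sample with $\mathcal C=\emptyset$, completes the proof. ∎

### A.2 Proof of Theorem 2 and Corollary 1

Both Theorem 2 and Theorem 3 rest on the following result, proved in Section A.4.

**Proposition 1 (Hidden chain).** *For each $\varepsilon\in(0,1)$ there is $\kappa>0$ such that the following holds uniformly as $n\to\infty$. Suppose*
$$1\le R\le\log n,\qquad p\ge n^4,\qquad b\ge1,\qquad K^4b\le n^{1-\varepsilon},\qquad K^{-1}\le\rho^2\le10^{-4}.$$
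*There is a prior on Gaussian linear models, shared by all $K+1$ nodes, with*
$$\|\Sigma-I\|\le4\rho,\qquad\|\beta\|\le1,\qquad\|\beta\|_0\le\frac{2(R+1)n\rho^2}{\kappa\log n}.$$
*The noise variance is at most one and lies within $o((Kn)^{-1/2})$ of a known $\sigma_0^2\in[1/2,1]$. Under this prior, with $n$ observations at every node, every $R$-round protocol has $\|\hat\beta-\beta\|^2>(\rho/2)^{2R+2}/32$ with probability $1-o(1)$.*

The first two terms of Theorem 2 follow as in Li et al. (2022). Take identity designs and a packing of $t$-sparse vectors with nonzero entries $a$, of log-cardinality $ct\log p$. Suppose $n^*$ observations depend on the vector and $a^2\le c\log p/n^*$. Then Fano's inequality gives squared error $cta^2$ with probability at least $1/2$.

For the first term, use a common coefficient, $t=s$ and $n^*=N$. For the second, use zero source coefficients, $n^*=n_T$, $a=c(h\wedge\sqrt{\log p/n_T})$ and $t=1\vee\lfloor h\sqrt{n_T/\log p}\rfloor$.

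For the third term, put $\rho^2=c's\log p/(Rn)$ with $c'$ small. If $\rho^2<1/K$ or $R>\log n$, then $\rho^{2R+2}\le\rho^2/K\lesssim s\log p/N$, which is already covered. Otherwise Proposition 1 applies, and its sparsity bound is at most $s$ because $\log p\le A\log n$. Giving the target $n$ observations only helps the protocol.

For Corollary 1, the two theorems show that $R^*$ has the order of the least $R\ge1$ with $R\log(Rq)\ge\log K_h$. This is the stated expression. ∎

### A.3 Proof of Theorem 3

*Upper bounds.* We use the surrogate iteration of Wang et al. (2017) and Jordan et al. (2019), with a sparsity constraint. In round $r$ the sources send quantized gradients, and the target forms $g_r=N^{-1}\sum_kX^{(k)\top}(y^{(k)}-X^{(k)}\hat\beta_{r-1})$. It lets $\hat\beta_r$ minimize
$$\tfrac12(u-\hat\beta_{r-1})^\top H(u-\hat\beta_{r-1})-\langle g_r,u\rangle\quad\text{over }\|u\|_0\le s.$$
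Let $x_r=\hat\beta_r-\beta^{(0)}$, and let $\hat\Sigma$ be the pooled sample covariance. Comparing with $u=\beta^{(0)}$ gives, with high probability,
$$\tfrac12x_r^\top Hx_r\le\|x_r\|\Big(\|H-\hat\Sigma\|_{[2s]}\|x_{r-1}\|+C\sqrt{s\log p/N}\Big).$$
By (F1) after whitening, $|u^\top(\hat\Sigma^{(k)}-\Sigma^{(k)})w|\le C\lambda\sqrt s\,(u^\top\Sigma^{(k)}u+w^\top\Sigma^{(k)}w)$ for all $k$ and all $2s$-sparse $u,w$.

For (a), take $H=I$ and $\hat\beta_0=0$, which is iterative hard thresholding (Blumensath and Davies, 2009). Then $\|H-\hat\Sigma\|_{[2s]}\le1/4$, and the contraction factor is $1/2$.

For (b), take $H=\hat\Sigma^{(0)}$ and start from the target's $s$-sparse least squares estimator. Then $\|x_0\|\lesssim\lambda\sqrt s$, and the contraction factor is $C(\Delta+\lambda\sqrt s)$.

*Lower bounds.* The term $s\log p/N$ follows as before. Put $x=R$ in (a) and $x=c_1\Delta^2$ in (b), and set
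$$n_0=\lceil s\log p/x\rceil,\qquad\rho^2=c_2x/R,$$
with $c_1,c_2$ small. We may assume $R\le\log K$ and $\rho^2\ge1/K$, since otherwise the second term is dominated by the first. Then $s\le n_0\le n$ and $n_0^4\le p$. Proposition 1 applies with sample size $n_0$, and its coefficient $\beta^\circ$ is $s$-sparse.

Each node converts its sample $(X^\circ,y^\circ)$ of size $n_0$ into one of size $n$. It draws $G\in\mathbb R^{n\times n_0}$ with independent $N(0,1/n_0)$ entries and, with $a=\frac13\sqrt{n_0/n}$, sets
$$X=GX^\circ,\qquad y=aGy^\circ+\xi,\qquad\xi\sim N\big(0,\sigma_0^2(I-a^2GG^\top)\big).$$
This is well defined at all nodes except with probability $O(Ke^{-cn})$.

Condition on the original model and designs. The rows of $X$ are then i.i.d. Gaussian with the node-specific covariance $\Sigma^{(k)}=X^{\circ\top}X^\circ/n_0$, and the coefficient is $a\beta^\circ$. If $\sigma^2$ is the original noise variance, the new noise has covariance $\sigma_0^2I+(\sigma^2-\sigma_0^2)a^2GG^\top$. Jointly over the nodes, its total variation distance from white noise is $O(\sqrt{Kn_0}\,|\sigma^2-\sigma_0^2|)=o(1)$.

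By (F1) and a union bound over supports, with probability $1-o(1)$ we have $\|\bar\Sigma-I\|_{[2s]}\le4\rho+C\sqrt{x/K}\le1/8$. In (a) this uses $x\le\log K$ and $K\ge1/c_2$. In (b) we also have $\|\Sigma^{(k)}-\bar\Sigma\|_{[2s]}\le C\sqrt x\le\Delta$ for all $k$. The simulated model therefore lies in the class.

A protocol for this class thus yields a protocol for the hidden chain with the same communication. Proposition 1 gives
$$\mathcal E_R\gtrsim a^2(\rho/2)^{2R+2}\gtrsim\frac{s\log p}{n}\Big(\frac{cx}{R}\Big)^R.\qquad∎$$

### A.4 Proof of Proposition 1

We write $\tilde O(\cdot)$ for a bound up to a fixed power of $\log n$. Set
$$L=R+1,\quad\gamma=\kappa\log n,\quad m=\frac{n\rho^2}{\gamma},\quad w=\frac{\sqrt n}{K\log^2n},\quad U=n^{\varepsilon/20},\quad\eta=KU^5\sqrt{\frac bn}.$$
For large $n$ we have $w^2\le n/(K\gamma)\le m\le n/2$ and $K\eta\le n^{-\varepsilon/4}$.

**The prior.** A configuration consists of disjoint *layers* $S_1,\dots,S_L\subset\{1,\dots,p\}$, together with $S_0=\{0\}$. We write $S$ both for the configuration and for the union of its layers. The prior has weight proportional to $(m/p)^{|S|}$ on the configurations with $||S_\ell|-m|\le w$ for all $\ell\ge1$. In particular, $|S|=O(n)$.

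Put $v_0=e_0$, $v_\ell=m^{-1/2}\mathbf 1_{S_\ell}$ for $1\le\ell\le L$, and $v_{L+1}=0$. Define
$$\Gamma=I+\rho\sum_{\ell=1}^L(v_{\ell-1}v_\ell^\top+v_\ell v_{\ell-1}^\top),$$
so that $\|\Gamma-I\|\le4\rho$. Node $k$ holds a matrix $D_k$ with $n$ independent $N(0,\Gamma)$ rows. Its columns are $X_{k0},\dots,X_{kp}$, and $X_{k0}$ is the response.

In the basis $v_\ell/\|v_\ell\|$, the nontrivial part of $\Gamma$ is tridiagonal, with unit diagonal and off-diagonal entries $\rho_\ell=\rho(1+O(w/m))$. Let $J$ be its block for layers $1,\dots,L$. In this basis $\beta=\rho_1J^{-1}e_1$. Thus $\beta$ is constant on each layer, vanishes elsewhere, and has norm at most $2\rho$. Cramer's rule and $\det J\le1$ give
$$\|\beta_{S_L}\|\ge\rho_1\cdots\rho_L\ge(\rho/2)^L.\tag{5}$$
The noise variance is $1-\rho_1^2(J^{-1})_{11}$. It varies over the prior by $O(\rho^2w/m)=o((Kn)^{-1/2})$.

**Adding or deleting a column.** Define the vectors
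$$\omega_{k\ell}=D_k\Gamma^{-1}v_\ell,\qquad\theta_{k\ell}=\sqrt{\gamma/n}\,(\omega_{k,\ell-1}+\omega_{k,\ell+1}).$$
They depend only on $S$ and the columns in $S$. Adding an index $j\notin S$ to layer $\ell\ge1$ leaves the law of the other columns unchanged. It changes the conditional law of $X_{kj}$ from $N(0,I)$ to $N(\theta_{k\ell},(1-\nu)I)$, where $0\le\nu\le3\gamma/n$.

For $j\in S_\ell$, a superscript $\setminus j$ means that a quantity is computed *from the same data* after deleting $j$ from the configuration. The residuals $g_{kj}=X_{kj}-\theta_{k\ell}^{\setminus j}$ satisfy
$$\omega_{k\ell}=\frac1{(1-\nu)\sqrt m}\sum_{j\in S_\ell}g_{kj},\qquad\omega_{k\ell'}-\omega_{k\ell'}^{\setminus j}=\frac{\alpha_{\ell'}}{\sqrt m}\,g_{kj},\quad|\alpha_{\ell'}|\le2.\tag{6}$$
To verify these facts, let $\Gamma_-$ be the covariance without $j$. Put $z=\sqrt{\gamma/n}(v_{\ell-1}+v_{\ell+1})$, $\nu=z^\top\Gamma_-^{-1}z$ and $u=e_j-\Gamma_-^{-1}z$. Then $D_ku=g_{kj}$, and block inversion gives
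$$\Gamma^{-1}=\Gamma_-^{-1}-e_je_j^\top+uu^\top/(1-\nu).$$
Multiplying by $e_j$ and by $v_{\ell'}$ gives (6). By symmetry, $\nu$ and $\alpha_{\ell'}$ are the same for all $j\in S_\ell$.

**What a source knows.** By averaging, we may assume that the protocol is deterministic. We also give $D_0$ to every source, which makes broadcasts unnecessary. Let $T_r$ be the messages of the first $r$ rounds, and put $\mathcal F_{k,r}=\sigma(D_0,D_k,T_r)$.

We now define a projection $P_{k,r}$ onto the directions of $\mathbb R^n$ in which source $k$ can predict the deep vectors $\omega_{k\ell}$, $\ell\ge r$, before round $r$. An indicator $\chi_r$ records that these predictions have so far been poor.

Let $\mathcal P$ be an $n^{-2}$-net, in operator norm, of the orthogonal projections of $\mathbb R^n$. We take $0\in\mathcal P$ and $\log|\mathcal P|=\tilde O(n^2)$. Let $\tau$ be uniform on $[1,2]$ and independent of everything else. Put $P_{k,0}=0$ and $\Lambda_0=\max_{k,\ell}\|\omega_{k\ell}\|/(2\sqrt n)$. Recursively, define
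$$\chi_r=\mathbf 1\Big\{\max_{i\le r}\Lambda_i\le\tau\Big\},\qquad C_{k,r}=\mathbb E\Big[\chi_{r-1}\sum_{\ell\ge r}\omega_{k\ell}\omega_{k\ell}^\top\,\Big|\,\mathcal F_{k,r-1}\Big],$$
$$P_{k,r}\in\operatorname*{argmax}_{P\in\mathcal P}\big\{\operatorname{tr}(PC_{k,r})-(\log n)^2\operatorname{tr}P\big\},\qquad\Lambda_r^2=\frac1n\sum_{k\ge1}\sum_{\ell\ge r}\|P_{k,r}\omega_{k\ell}\|^2 .$$
Each $P_{k,r}$ is a fixed function of $(D_0,D_k,T_{r-1})$. It therefore does not change under the operation $\setminus j$.

Note that $\operatorname{tr}C_{k,r}\le16nL$. Compare $P=P_{k,r}$ with $0$, and with the net point nearest to $P+uu^\top$ for a unit vector $u$ in the kernel of $P$. This gives
$$(\log n)^2\operatorname{tr}P\le\operatorname{tr}(PC_{k,r}),\qquad\|(I-P)C_{k,r}(I-P)\|\le(\log n)^2+1.\tag{7}$$

The key lemma says that, after $r$ rounds, the residual of a column in a deeper layer looks like a fresh Gaussian vector at a random location.

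**Lemma 5 (Cavity).** *Let $0\le r<\ell\le L$ and let $k_0$ be a source. Let $\Xi$ be $\mathcal F_{k_0,r}$-measurable with at most $e^{p/n}$ values. Let $f_j:\mathbb R^n\to[0,1]$ be determined by $j$, $\Xi$, $S$ and the columns of $D_{k_0}$ in $S$. For an independent $G\sim N(0,I_n)$,*
$$\mathbb E\Big[\frac{\chi_r}m\sum_{j\in S_\ell}f_j^{\setminus j}(g_{k_0j})\Big]=\mathbb E\Big[\frac{\chi_r}p\sum_{j\notin S}f_j(G)\Big]+\tilde O(\eta).$$

**Lemma 6 (Isotropy).** *Let $0\le r<\ell\le L$, let $k$ be a source, and let $W\in\mathcal P$ be $\mathcal F_{k,r}$-measurable. Then*
$$\mathbb E\big[\chi_r\|W\omega_{k\ell}\|^2\big]\le4\,\mathbb E\operatorname{tr}W+\tilde O(n\eta).$$

**The indicator survives.** For $r<R$, apply Lemma 6 with $W=P_{k,r+1}$ and sum over $\ell>r$. By the first inequality in (7),
$$\mathbb E\operatorname{tr}(WC_{k,r+1})\le4L\,\mathbb E\operatorname{tr}W+\tilde O(n\eta)\le\tfrac12\mathbb E\operatorname{tr}(WC_{k,r+1})+\tilde O(n\eta).$$
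Summing over $k$ gives
$$\mathbb P(\chi_r=1,\chi_{r+1}=0)\le\mathbb E[\chi_r\Lambda_{r+1}^2]=\tilde O(K\eta).$$
Also $\mathbb P(\chi_0=0)\le e^{-cn}$ by a chi-squared tail bound. Adding these errors over $R\le\log n$ rounds gives $\mathbb P(\chi_R=0)=o(1)$.

**The last layer is missed.** Let $\hat S=\{j:|\hat\beta_j|\ge\frac12(\rho/2)^L/\sqrt{2m}\}$, replaced by $\emptyset$ if it has more than $n^2$ elements. Apply Lemma 5 with $r=R$, $\ell=L$, $\Xi=\hat S$ and $f_j=\mathbf 1\{j\in\hat S\}$. This gives
$$\mathbb E\big[\chi_R|\hat S\cap S_L|/m\big]\le n^2/p+\tilde O(\eta)=o(1).$$

Suppose that $\|\hat\beta-\beta\|^2\le(\rho/2)^{2L}/32$. Then at most $m/4$ coordinates have an error as large as the threshold defining $\hat S$. So $\hat S$ is not replaced, and (5) gives $|\hat S\cap S_L|\ge m/4$. By the last display, this has probability $o(1)$. ∎

## B Proof of Technical Lemmas

### B.1 Proof of Lemma 1

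Let $X$ have $n'$ rows. Let $M_0y$ be the least squares coefficient of $y$ on $X_{\mathcal C}$, padded with zeros. Take $M=M_0+\Sigma^{-1}X^\top Q/n'$. Since $QX=X(I-M_0X)$,
$$E=\Sigma^{-1}(\hat\Sigma-\Sigma)(I-M_0X),$$
which vanishes on $\mathcal C$.

For a $t$-sparse $w$, the vector $w'=(I-M_0X)w$ is supported on $\mathcal C\cup\operatorname{supp}w$ and satisfies $\|Xw'\|\le\|Xw\|$. The $2s$-sparse eigenvalue bounds from (F1) then give $\|w'\|\lesssim\|w\|$.

For given supports of $u$ and $w$, the vectors $\Sigma^{-1}u$ and $w'$ lie in a fixed subspace of dimension at most $2t+s$. This is $O(t\log p)$, because $s\le Rt\le t\log_2p$. Fact (F1), with a union bound over $t$ and the $p^{2t}$ pairs of supports, gives the second constraint in (1). The third follows from $\|M_0\|\lesssim n^{-1/2}$ and $\max_j\|X\Sigma^{-1}e_j\|\lesssim\sqrt n$. ∎

### B.2 Proof of Lemma 2

Let $u=\hat d-d$, so that $\|u\|\le\|u\|_1\le6h$. Optimality gives $\|QXu\|^2\le2\langle QXu,Xa+\epsilon\rangle$. Hence, with the stated probability,
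$$\|QXu\|^2\le4\|Xa\|^2+24h\|X^\top Q\epsilon\|_\infty\lesssim n'\big(\|a\|^2+h\sqrt{\log p/n'}\big).$$
We have $QXu=X(u_{\mathcal C^c}+f')$ for some $f'$ supported on $\mathcal C$. By (F2) and $\|f'\|_1^2\le|\mathcal C|\|f'\|^2$,
$$\|QXu\|^2/n'\ge c\|u_{\mathcal C^c}\|^2-Ch^2\log p/n'.$$
Combining these bounds with $\|u\|\le6h$ proves the claim. ∎

### B.3 Proof of Lemma 3

Match each $j\in\operatorname{supp}\beta\setminus\mathcal C$ to a distinct $j'\in\mathcal C\setminus\operatorname{supp}\beta$. Since $|z_j|\le|z_{j'}|$,
$$|\beta_j|\le(|x_j|+|x_{j'}|)+(|d_j|+|d_{j'}|).$$
Assign $\beta_j$ to $d'$ if the second bracket is larger, and to $\mu$ otherwise. Then $\|d'\|_1\le2h$ and $\|\mu\|^2\le2\sum_j|\mu_j||x_j|+2\sum_j|\mu_j||x_{j'}|$. Each of the two sums equals $\langle u,x\rangle$ for a signed permutation $u$ of $\mu$. ∎

### B.4 Proof of Lemma 4

Let $s_i$ count the coordinates whose last appearance is in $\mu_i$, so that $\sum_is_i\le s$. By the Cauchy–Schwarz inequality,
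$$\|\mu_r\|_1\le\sum_{i\ge r}\sqrt{s_i}\,\|\mu_i\|\le\|\mu_r\|\sum_{i\ge r}2^{r-i}\sqrt{s_i}.$$
Young's convolution inequality gives $\sum_rt(\mu_r)\le4s$. Each $t(\mu_r)$ is at least one. ∎

### B.5 Proof of Lemma 5

For $f_j\equiv1$, both expectations equal $\mathbb E\chi_r+\tilde O(\eta)$. It therefore suffices to prove "$\ge$" and apply it to both $f_j$ and $1-f_j$. Write $\theta_k=\theta_{k\ell}$.

**Step 1: Change of measure.** Given the data, each $\Lambda_i$ is $n^{-1/2}$-Lipschitz in the array $(\omega_{k\ell'})$. By (6) and the uniformity of $\tau$, replacing $\chi_r$ by $\chi_r^{\setminus j}$ on the left side costs $\tilde O(\sqrt{K/m})=\tilde O(\eta)$.

Now reindex the sum by the configuration with $j$ deleted. This is a discrete form of the formula of Nguyen and Zessin (1979). Adding $j$ multiplies the prior weight by $m/p$. It multiplies the likelihood by $\prod_{k=0}^KZ_{kj}$, where $Z_{kj}$ is the density ratio of $N(\theta_k,(1-\nu)I)$ to $N(0,I)$ at $X_{kj}$.

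The identity is exact except when $|S_\ell|$ is at an end of its allowed range. Consecutive sizes have probability ratio $1+O(1/w)$, so each end has probability $O(1/w)=\tilde O(\eta)$. Since $\mathbb E[\prod_kZ_{kj}\mid S]=1$, the ends contribute $\tilde O(\eta)$ on both sides. With $F_j=f_j(X_{k_0j}-\theta_{k_0})$, the left side of the lemma is therefore
$$\Big\langle F_j\prod_{k}Z_{kj}\Big\rangle+\tilde O(\eta),\qquad\text{where }\ \langle V_j\rangle:=\mathbb E\Big[\frac{\chi_r}p\sum_{j\notin S}V_j\Big].\tag{8}$$

**Step 2: Splitting the shifts.** Put $P_k=I$ for $k\in\{0,k_0\}$, and $P_k=P_{k,r}$ otherwise. Let $\theta_k'=P_k\theta_k$ and $\theta_k''=\theta_k-\theta_k'$. When $\chi_r=1$,
$$\|\theta_k\|^2\le64\gamma,\qquad\sum_k\|\theta_k'\|^2\le136\gamma .$$
Write $\varphi(a,x)=a^\top x-\|a\|^2/2$. Let $Z'_{kj}$ and $Z''_{kj}$ be $e^{\varphi(\theta_k',X_{kj})}$ and $e^{\varphi(\theta_k'',X_{kj})}$, each clipped to $[1/U,U]$. We use two observations.

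- **(T)** Choose $\kappa$ small in terms of $\varepsilon$. If $\|a\|^2\le136\gamma$, then $|\varphi(a,x)|>\log U$ has probability at most $n^{-3}$ under both $N(0,I)$ and $N(a,I)$.
- **(H)** The projections and $\Xi$ together take at most $e^{2p/n}$ values. Given $S$ and the columns in $S$, all other columns are independent standard Gaussian. Consider a $[0,1]$-valued function of $(X_{kj})_k$ that may also depend on $j$, the projections, $\Xi$, $S$ and the columns in $S$. By Hoeffding's inequality and a union bound, replacing it inside $\langle\cdot\rangle$ by its standard Gaussian integral costs $O(n^{-1/2})$.

**Step 3: Factorization.** Let $\mathcal G$ be generated by $S$, $\tau$, $D_0$, all nodes' columns in $S$, $T_r$, all $P_{k,i}$ with $i\le r$, and $\Xi$. Then $\chi_r$ is $\mathcal G$-measurable.

Given $D_0$, prescribing the messages, the projections and $\Xi$ imposes a separate constraint on each $D_k$. Hence the $D_k$ are independent given $\mathcal G$. For a source $k\ne k_0$ and $r\ge1$, the conditional law of $D_k$ depends only on $S$, its own columns in $S$, $D_0$ and
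$$Y_k=(T_{r-1},\ \text{the round-}r\text{ message of source }k,\ P_{k,1},\dots,P_{k,r}).$$
The variable $Y_k$ is $\mathcal F_{k,r-1}$-measurable.

Put $a_{kj}=\mathbb E[Z_{kj}\mid\mathcal G]$ and $a'_{kj}=\mathbb E[Z'_{kj}\mid\mathcal G]$. For $k=k_0$, include the factor $F_j$ inside both expectations. For $k\ne k_0$ we have $a'_{kj}\ge1/U$, so $a_{kj}\ge a'_{kj}\big(1-U(a'_{kj}-a_{kj})_+\big)_+$. Multiplying these bounds gives
$$\prod_ka_{kj}\ge a'_{k_0j}\Big(U\wedge\prod_{k\ne k_0}a'_{kj}\Big)-U^3\sum_k(a'_{kj}-a_{kj})_+ .$$
By conditional independence and Jensen's inequality, the main term of (8) is at least
$$\Big\langle F_jZ'_{k_0j}\Big(U\wedge\prod_{k\ne k_0}Z'_{kj}\Big)\Big\rangle-U^3\sum_k\big\langle(a'_{kj}-a_{kj})_+\big\rangle.\tag{9}$$

Apply (H) to the first term, whose integrand is at most $U^2$. Without truncation, its weight is the likelihood ratio that shifts each $X_{kj}$ by $\theta_k'$, and $\theta'_{k_0}=\theta_{k_0}$. By (T), truncation occurs with probability $O(Kn^{-3})$ under the shifted law. So the first term is at least $\langle f_j(G)\rangle-O(U^2n^{-1/2})$. It remains to show that, for each $k$,
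$$\big\langle(a'_{kj}-a_{kj})_+\big\rangle=\tilde O\big(U^2\sqrt{b/n}\big).\tag{10}$$

**Step 4: Minor errors.** Let $\zeta_k$ be the standard Gaussian integral of $Z''_{kj}$, and put $\phi_j=Z'_{kj}(\zeta_k-Z''_{kj})$. Pointwise,
$$Z'_{kj}-Z_{kj}\le\phi_j+U|1-\zeta_k|+U^2\,\mathbf 1\{\text{clipping occurs}\}+\big|Z_{kj}-e^{\varphi(\theta_k,X_{kj})}\big|.$$
By (T) and (H), the two middle terms contribute $O(U^2n^{-1/2})$. The last contributes at most the $L^1$ distance between $N(0,(1-\nu)I_n)$ and $N(0,I_n)$, which is $O(\nu\sqrt n)=\tilde O(n^{-1/2})$.

If $k\in\{0,k_0\}$, then $\phi_j=0$. For other $k$ and $r=0$, we have $\mathbb E[\phi_j\mid\mathcal G]=0$. In the remaining case we must bound
$$\mathcal A:=\big\langle(\mathbb E[\phi_j\mid\mathcal G])_+\big\rangle=\langle\sigma_j\phi_j\rangle,\qquad\sigma_j=\mathbf 1\{\mathbb E[\phi_j\mid\mathcal G]>0\}.$$
By Step 3, $\sigma_j$ is a fixed function of $D_0$, $Y_k$, $S$ and the columns of $D_k$ in $S$. Set $\sigma_j=0$ for $j\in S$.

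**Step 5: Replicas.** This is the only step that uses the message length. Draw $(S^i,\chi^i)$, $i=1,\dots,n^2$, independently from the conditional law of $(S,\chi_r)$ given $\mathcal F_{k,r-1}$. Let $\sigma_j^i$, $\phi_j^i$ and $u_i$ denote $\sigma_j$, $\phi_j$ and $\theta_k''$ computed with $S^i$ and the same $D_0,D_k,Y_k$.

Each replica has the same joint law with $\mathcal F_{k,r-1}$ as $(S,\chi_r)$. The set $B=S\cup\bigcup_iS^i$ has $O(n^3)$ elements, and $p\ge n^4$. Therefore
$$\mathcal A\le\mathbb EV+O(U^2/n),\qquad V=\frac1{n^2p}\sum_i\chi^i\sum_{j\notin B}\sigma_j^i\phi_j^i .$$

Let $\varrho=\|n^{-2}\sum_i\chi^iu_iu_i^\top\|$. Since $\chi_r\le\chi_{r-1}$ and $\ell-1\ge r$, the conditional mean of this matrix given $\mathcal F_{k,r-1}$ is at most $\frac{2\gamma}n(I-P_k)C_{k,r}(I-P_k)$. Its expected deviation from that mean, in Frobenius norm, is at most $64\gamma/n$. By (7),
$$\mathbb E\varrho=\tilde O(1/n).$$

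Now condition on $S$ and on the data of all nodes other than $k$. The transcript is then determined by the messages of source $k$. So the index $\iota=(Y_k,(S^i,\chi^i)_i)$ ranges over a fixed set of log-cardinality at most
$$Rbp+R\log|\mathcal P|+O(n^3\log p)=O(Rbp).$$

For each fixed value of $\iota$, the formulas above define functions $V_\iota$ and $\varrho_\iota$ of $D_k$. Condition further on the columns in $B$ and on $P_kX_{kj}$ for $j\notin B$. This fixes every $\sigma_j^i$, every $u_i$, every factor $Z'$, and $\varrho_\iota$.

What remains is a centered function of the independent standard Gaussian vectors $(I-P_k)X_{kj}$, $j\notin B$. Its gradient in the $j$-th vector has the form $(n^2p)^{-1}\sum_i\chi^it_{ij}u_i$ with $|t_{ij}|\le U^2$. This has norm at most $U^2\sqrt{\varrho_\iota}/p$. Hence $V_\iota$ is $U^2\sqrt{\varrho_\iota/p}$-Lipschitz.

By Gaussian concentration, $V_\iota/(U^2\sqrt{\varrho_\iota/p})$ is $1$-sub-Gaussian, with $0/0$ read as $0$. The maximum of its square over $\iota$ thus has mean $O(Rbp)$. The Cauchy–Schwarz inequality gives
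$$\mathbb EV\lesssim U^2\sqrt{Rb\,\mathbb E\varrho}=\tilde O\big(U^2\sqrt{b/n}\big).$$
This proves (10). Substituting into (9) gives a total error of $\tilde O(KU^5\sqrt{b/n})=\tilde O(\eta)$. ∎

### B.6 Proof of Lemma 6

Drop the subscripts $k$ and $\ell$ from $\omega$ and $g$. For $j\in S_\ell$ put $x_j=g_j^\top W\omega^{\setminus j}$. By (6),
$$(1-\nu)\|W\omega\|^2\le\frac1{\sqrt m}\sum_{j\in S_\ell}x_j+\frac2m\sum_{j\in S_\ell}\|Wg_j\|^2 .$$

Given $S$, the matrix with columns $g_j$ has independent Gaussian rows, with covariance at most $1.1I$ and dimension at most $n$. Its squared operator norm is at most $5n$ except with probability $e^{-cn}$. The exceptional event is negligible, because $\|\omega\|^2\le16n$ when $\chi_r=1$.

Let $B=\{j\in S_\ell:|x_j|>\sqrt n\log n\}$. By (6), $|x_j|\le|g_j^\top W\omega|+2\|g_j\|^2/\sqrt m$. The operator norm bound gives
$$\frac1{\sqrt m}\sum_{j\in B}|x_j|\le\sqrt{\frac{5n|B|}m}\,\|W\omega\|+\frac{10n|B|}m\le\frac14\|W\omega\|^2+\frac{15n|B|}m .$$
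Consequently,
$$\frac12\|W\omega\|^2\le\frac1m\sum_{j\in S_\ell}\Big(\sqrt m\,x_j\mathbf 1\{j\notin B\}+15n\,\mathbf 1\{j\in B\}+2\big(\|Wg_j\|^2\wedge5n\big)\Big).$$

Each summand is bounded by $\tilde O(n)$ in absolute value and is a function of $g_j$, $W$ and $\omega^{\setminus j}$. After an affine rescaling, Lemma 5 applies with $\Xi=W$. It replaces $(g_j,x_j)$ by $(G,G^\top W\omega)$ at a cost of $\tilde O(n\eta)$.

The first term then has mean zero by symmetry. The second is negligible, because $G^\top W\omega$ has conditional variance at most $16n$. The third has mean at most $2\,\mathbb E\operatorname{tr}W$. Multiplying by two gives the claim. ∎
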